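# The Asymmetry Threshold of the Contracting Ellipsoid Method for Nonlinear Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The contracting ellipsoid method of Hammond and Magnanti moves from a point $x$ to a feasible point $y$ that maximizes $(x-y)^Tf(y)$. For a strongly monotone affine map, it converges whenever the asymmetry of the Jacobian is less than $\sqrt3$. We determine, up to constant factors, how much asymmetry the method tolerates when it is applied to a nonlinear map without linearization. For strongly monotone maps with condition number $\kappa$, the threshold for global convergence has order $1/\ln^2\kappa$. For solvable problems with monotone polynomial maps of degree $p$, the threshold for convergence of the dual gap to zero has order $1/\ln^2p$, regardless of conditioning. The convergence results hold in every dimension and give linear rates. The matching counterexamples lie in the plane. For gradients of convex functions on compact sets, we show that the worst-case normalized error after $k$ iterations, in unrestricted dimension, is $\exp(-\Theta(\sqrt k))$.

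Keywords: variational inequalities, asymmetric maps, dual gap function, global convergence

## 1. Introduction

Given a closed convex set $C\subseteq\mathbb R^n$ and a map $f:C\to\mathbb R^n$, the variational inequality problem VI$(f,C)$ is to find $x^*\in C$ with

$$(x-x^*)^Tf(x^*)\ge0\quad\text{for all }x\in C.\tag{1}$$

If $f$ is monotone and its Jacobian is symmetric, (1) is the optimality condition of a convex program. A long line of work extends optimization algorithms to asymmetric maps. (See, for example, Pang and Chan [1982], Dafermos [1983], Hammond [1984], and Magnanti and Perakis [1993].)

Hammond and Magnanti [1985, 1987] showed that several such algorithms converge when the Jacobian is nearly symmetric. The main subject of their 1987 paper is the contracting ellipsoid iteration

$$x^{k+1}\in\operatorname{argmax}\{(x^k-y)^Tf(y):y\in C\}.\tag{2}$$

They proved global convergence for strongly monotone affine maps under a fixed bound on the asymmetry. For nonlinear maps the subproblem in (2) can be nonconvex, so they turned to a linearized variant and proved that it converges locally. This leaves a natural question about (2) itself: does near symmetry make it converge for nonlinear maps? We know of no earlier convergence theorem or counterexample that addresses this question.

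In this paper we show that no fixed positive bound on the asymmetry suffices, but that a very slowly shrinking bound does. For strongly monotone maps with large condition number $\kappa$, asymmetry at most $c/\ln^2\kappa$ guarantees global linear convergence. Asymmetry $c'/\ln^2\kappa$ can make the iterates circle forever, even for a smooth unconstrained problem in two variables. Here $c$ and $c'$ are absolute constants. For monotone polynomial maps, the same law governs convergence of the dual gap, with the degree in place of $\kappa$.

Our bounds count iterations, and we make no claim about the cost of a subproblem. The convergence results require only that each subproblem be solved to within a constant factor.

## 2. The Algorithm and the Degree of Asymmetry

Let $H(x)$ and $K(x)$ be the symmetric and skew-symmetric parts of $\nabla f(x)$. In every problem that we consider, $C$ is closed and convex, $f$ is continuously differentiable near $C$, $H(x)$ is positive semidefinite on $C$, and a solution $x^*$ exists.

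We say that $f$ has *asymmetry at most $\tau$* if

$$|u^TK(x)v|\le\tau\,(u^TH(x)u)^{1/2}(v^TH(x)v)^{1/2}\quad\text{for all }x\in C,\ u,v\in\mathbb R^n.\tag{3}$$

It has *condition number at most $\kappa$* if $\mu I\preceq H(x)\preceq\kappa\mu I$ on $C$ for some $\mu>0$.

Suppose that $f(x)=Mx-b$, that $S=M+M^T$ is positive definite, and that $\tau$ is the least constant in (3). Then $S^{-1}M^T=\frac12(I-H^{-1}K)$, so $\|S^{-1}M^T\|_S=\frac12\sqrt{1+\tau^2}$. Hammond and Magnanti's condition $\|S^{-1}M^T\|_S<1$ is therefore $\tau<\sqrt3$. The number $1+\tau^2$ is the degree of asymmetry used by Perakis [2007].

The optimal value of the subproblem is the dual gap function

$$G(x)=\sup_{y\in C}g_x(y),\qquad g_x(y)=(x-y)^Tf(y).$$

On $C$ this function is nonnegative and lower semicontinuous, and it vanishes exactly at the solutions (Auslender [1976]).

**Contracting Ellipsoid Algorithm with Accuracy $\gamma\in(0,1]$**

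Step 0: Choose $x^0\in C$ and let $k=0$.

Step 1: Choose $x^{k+1}\in C$ with $g_{x^k}(x^{k+1})\ge\gamma\,G(x^k)$. Increase $k$ by one and repeat Step 1.

We call the case $\gamma=1$, which is (2), the *exact* algorithm. Step 1 can always be performed if $C$ is compact or $f$ is strongly monotone. Otherwise our results apply to any sequence that satisfies it.

We measure progress by the radial potential familiar from the Poincaré lemma,

$$\Phi(x)=\int_0^1(x-x^*)^Tf(x^*+t(x-x^*))\,dt.$$

The integrand is nonnegative and nondecreasing in $t$. If $f=\nabla F$, then $\Phi=F-F(x^*)$. If $H\succeq\mu I$, then $\Phi(x)\ge\frac\mu2\|x-x^*\|^2$.

Section 3 treats symmetric maps, and Section 4 treats nearly symmetric maps. Section 5 shows that the bounds in both sections have the right order. Section 6 compares them with earlier convergence conditions.

## 3. Problems with Symmetric Maps

We first show that the dual gap controls the potential up to a logarithm.

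**Lemma 1**

For $x\in C$ with $G(x)<\infty$ and $0<\delta<1$,

$$\Phi(x)\le G(x)\ln(1/\delta)+\delta\,(x-x^*)^Tf(x).$$

**Proof**

Let $\phi(t)$ be the integrand defining $\Phi(x)$. Then $(1-t)\phi(t)=g_x(x^*+t(x-x^*))\le G(x)$. Use this bound on $[0,1-\delta]$, and use $\phi(t)\le\phi(1)$ on $[1-\delta,1]$. ∎

**Example 1**

Let $C=[0,1]$ and $f=\nabla F$, with $F(x)=-\ln(x+\varepsilon)$. Then $G(0)<1$, while $\Phi(0)>\ln(1/\varepsilon)$. The logarithm in Lemma 1 is therefore necessary.

For symmetric maps, convergence requires no bound on the condition number.

**Theorem 1**

Let $f=\nabla F$, and let $B>0$ satisfy $(x^k-x^*)^Tf(x^k)\le B$ for all $k$. (If $C$ is compact, $\operatorname{diam}(C)\max_C\|f\|$ is such a bound.) Then

$$F(x^k)-F(x^*)\le2B\,e^{-\sqrt{\gamma k}}.$$

**Proof**

Let $\Phi_k=\Phi(x^k)$, so that $0\le\Phi_k\le B$. By convexity,

$$\Phi_{k+1}\le\Phi_k-g_{x^k}(x^{k+1})\le\Phi_k-\gamma G(x^k).$$

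Once $\Phi_k$ reaches zero it stays there. While it is positive, let $u_k=\ln(2B/\Phi_k)>0$. Lemma 1 with $\delta=e^{-u_k}$ gives $G(x^k)\ge\Phi_k/(2u_k)$. Hence $u_{k+1}\ge u_k+\gamma/(2u_k)$, and so $u_{k+1}^2\ge u_k^2+\gamma$. It follows that $u_k\ge\sqrt{\gamma k}$. ∎

## 4. Problems with Nearly Symmetric Maps

For an asymmetric map, the decrease in $\Phi$ differs from the line integral of $f$ along the step. The difference is the circulation of $f$ around the triangle with vertices $x^*$, $x^k$ and $x^{k+1}$.

We will show that the line integral is at least of order $\Phi/\lambda$, where $\lambda$ is the logarithm of a measure of nonlinearity. The circulation is at most of order $\tau\lambda\Phi$. Progress therefore prevails when $\tau\lambda^2$ is small.

### 4.1 A Measure of Nonlinearity

For $u,v\in C$, let $h(s)=(v-u)^TH(u+s(v-u))(v-u)$. Given $\chi\ge2$, we say that $f$ has *stiffness at most $\chi$* if

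$$\int_0^1h(s)\,ds\le\chi\int_0^1(1-s)h(s)\,ds\quad\text{for all }u,v\in C.\tag{4}$$

Affine maps satisfy (4) with $\chi=2$. Like the algorithm and the asymmetry, stiffness is invariant under affine changes of variables.

For a gradient map, the least $\chi$ is one plus the reciprocal of the symmetry coefficient of Bauschke, Bolte and Teboulle [2017]. Kindermann [2018] and Nilsson and Giselsson [2025] study such constants. We need only two elementary estimates.

**Lemma 2**

(a) A map with condition number at most $\kappa$ has stiffness at most $1+\sqrt\kappa$.

(b) A monotone polynomial map of degree at most $p$, where $p\ge1$, has stiffness at most $(p+1)^2$.

**Proof**

(a) We have $h_0\le h\le\kappa h_0$ for some $h_0\ge0$. With $\delta=1/(1+\sqrt\kappa)$,

$$\int_0^1(1-s-\delta)h(s)\,ds\ge\tfrac12h_0\,[(1-\delta)^2-\kappa\delta^2]=0.$$

(b) The polynomial $q(s)=\int_0^s(s-r)h(r)\,dr$ has degree at most $p+1$, and $0\le q\le q(1)$ on $[0,1]$. Markov's inequality states that a polynomial $P$ of degree $d$ satisfies $\max|P'|\le2d^2\max|P|$ on $[0,1]$. Applied to $q-q(1)/2$, it gives $q'(1)\le(p+1)^2q(1)$, which is (4). ∎

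### 4.2 Circulation Around a Triangle

The next lemma is the main estimate. Its proof bounds the curl by the derivatives of $f$ along two families of segments. It then combines these derivatives by a weighted Cauchy–Schwarz inequality, in the spirit of the length–area method (Ahlfors [1973]).

**Lemma 3**

Let $f$ have stiffness at most $\chi$ and asymmetry at most $\tau$. Let $\lambda=\ln(6\chi)$, and assume that $\tau\lambda\le1/40$. Then for all $x,y\in C$,

$$\left|\Phi(x)-\Phi(y)-\int_0^1(x-y)^Tf(y+s(x-y))\,ds\right|\le5\tau\lambda\,[\Phi(x)+\Phi(y)].$$

**Proof**

Translate so that $x^*=0$. Let $e=x-y$, $z=z(s)=y+se$, and $P=\Phi(x)+\Phi(y)$. For $(t,s)\in[0,1]^2$, define

$$a=z^TH(tz)z,\qquad b=t^2e^TH(tz)e,\qquad c=2t\,z^TK(tz)e.$$

By (3), $|c|\le2\tau\sqrt{ab}$. Let $A$ be the integral of $|c|$ over the unit square, and let $E(t,s)$ be the integral of $c$ over $[0,t]\times[0,s]$. Finally, define

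$$\varphi(t,s)=\int_0^tz^Tf(t'z)\,dt',\qquad\psi(t,s)=\varphi(t,0)+\int_0^st\,e^Tf(tz(s'))\,ds'.$$

The function $\varphi(t,s)=\Phi(tz)$ is nonnegative and nondecreasing in $t$. Also $\varphi_{tt}=a$ and $\psi_{ss}=b\ge0$. Since

$$\partial_s[z^Tf(tz)]-\partial_t[t\,e^Tf(tz)]=c,$$

we have $\varphi-\psi=E$. The quantity to be bounded is $|E(1,1)|$, which is at most $A$.

Convexity of $\psi(1,\cdot)$ gives

$$\varphi(1,s)\le(1-s)\Phi(y)+s\Phi(x)+E(1,s)-sE(1,1).$$

The difference $E(1,s)-sE(1,1)$ is an integral of $c$ against a function of absolute value at most one. Since $z^Tf(0)\ge0$, we obtain

$$\int_0^1(1-t)a\,dt=\varphi(1,s)-z^Tf(0)\le(1-s)\Phi(y)+s\Phi(x)+A.\tag{5}$$

In the other direction, integration by parts gives

$$\begin{aligned}\int_0^1s(1-s)b\,ds&=\psi(t,0)+\psi(t,1)-2\int_0^1\psi\,ds\\&=\varphi(t,0)+\varphi(t,1)-2\int_0^1\varphi\,ds-\int_0^t\!\!\int_0^1(2s-1)\,c(t',s)\,ds\,dt'\\&\le P+A.\end{aligned}\tag{6}$$

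By (4), $\int a\,dt\le\chi\int(1-t)a\,dt$. Next apply (4) to each half of the segment $[ty,tx]$, oriented away from its midpoint. Since $2\min\{s,1-s\}\le4s(1-s)$, this gives $\int b\,ds\le4\chi\int s(1-s)b\,ds$.

Let $\delta=1/(5\chi)$ and introduce the weights

$$\alpha(t)=1-t+\frac1\chi,\qquad\beta(s)=(s+\delta)(1-s+\delta)\le s(1-s)+\frac1{4\chi}.$$

The preceding bounds show that $\int\alpha a\,dt$ and $\int\beta b\,ds$ are at most twice the left sides of (5) and (6), respectively. Moreover,

$$\int_0^1\frac{dt}\alpha=\ln(1+\chi)\le\lambda,\qquad\int_0^1\frac{ds}\beta\le2\ln(1+5\chi)\le2\lambda.$$

Using $\beta(s)=\beta(1-s)$, we conclude that

$$\iint\frac{a\alpha}\beta\le2\lambda(P+2A),\qquad\iint\frac{b\beta}\alpha\le2\lambda(P+A).$$

By the Cauchy–Schwarz inequality, $A\le2\tau\iint\sqrt{ab}\le4\tau\lambda(P+2A)$. Since $8\tau\lambda\le1/5$, it follows that $A\le5\tau\lambda P$. ∎

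### 4.3 Global Convergence

**Theorem 2**

Let $f$ have stiffness at most $\chi$, and let $\lambda=\ln(6\chi)$. If the asymmetry of $f$ is at most $\gamma/(40\lambda^2)$, then from every starting point the algorithm satisfies

$$\Phi(x^{k+1})\le\Big(1-\frac\gamma{4\lambda}\Big)\Phi(x^k)\qquad\text{and}\qquad G(x^k)\le\frac2\gamma\,\Phi(x^k).$$

In particular, every cluster point of $\{x^k\}$ solves VI$(f,C)$.

**Proof**

Write $x=x^k$ and $y=x^{k+1}$, and let $\phi$ be as in Lemma 1. On the segment from $x^*$ to $x$, condition (4) reads

$$\phi(1)-\phi(0)\le\chi[\Phi(x)-\phi(0)].$$

Since $\phi(0)\ge0$, we have $\phi(1)\le\chi\Phi(x)$. Lemma 1 with $\delta=1/(2\chi)$ then gives $\Phi(x)\le2\lambda G(x)$.

Let $\eta=\gamma/(8\lambda)$. By monotonicity, the integral in Lemma 3 is at least $g_x(y)$. Therefore

$$4\eta\,\Phi(x)\le\gamma G(x)\le g_x(y)\le(1+\eta)\Phi(x)-(1-\eta)\Phi(y).$$

This gives the bound on $G$. It also gives $\Phi(y)\le\frac{1-3\eta}{1-\eta}\Phi(x)\le(1-2\eta)\Phi(x)$. The last assertion follows from the lower semicontinuity of $G$. ∎

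By Lemma 2, we may take $\chi=2\sqrt\kappa$ or $\chi=\frac32(p+1)^2$. These choices give the following result.

**Corollary 1**

(a) Let $f$ have condition number at most $\kappa$ and asymmetry at most $\gamma/[10\ln^2(144\kappa)]$. Then each iteration multiplies $\Phi$ by at most $1-\gamma/[2\ln(144\kappa)]$, and $x^k\to x^*$.

(b) Let $f$ be a monotone polynomial map of degree at most $p$ with asymmetry at most $\gamma/[160\ln^2(3p+3)]$. Then each iteration multiplies $\Phi$ by at most $1-\gamma/[8\ln(3p+3)]$, and $G(x^k)\to0$.

## 5. Sharpness of the Convergence Conditions

We now construct two families of examples from a common building block. Throughout this section, $\Lambda$ is sufficiently large, $\varepsilon=e^{-\Lambda}$, and the constants implicit in $O(\cdot)$ are absolute.

### 5.1 Walls and Smoothing

Let $w_j$ be a coordinate of the point $w$, with $\|\nabla w_j\|=1$. Let $t_j$ be an affine function with $\|\nabla t_j\|\le1$. Define

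$$m_j=\frac{w_j}{\varepsilon^2},\qquad\ell_j=1-t_j+\varepsilon(m_j-6),\qquad d_j=-\ln\ell_j,\qquad W_j=\max\{4d_j,\ 6-m_j\}.$$

We call the convex function $W_j$ a *wall*. It has a logarithmic branch and a linear branch. We use it only where $m_j\ge-6$ and $-3\varepsilon^2\le t_j\le0.6$. There $\ell_j\ge1/3$, so $4d_j<5$, and both branches have gradients of norm at most $\varepsilon^{-2}$.

Since $\ln\ell_j\le\ell_j-1$, we have $(6-m_j)-4d_j\le(1-4\varepsilon)(6-m_j)-4t_j$. Consequently,

$$4d_j\le W_j\le4d_j+13.\tag{7}$$

For the same reason, wherever the linear branch attains the maximum,

$$m_j\le7,\qquad\text{and}\qquad m_j\le6-4t_j\ \text{ if }t_j\ge0.\tag{8}$$

We also use two standard identities for logarithmic barriers (see Nesterov and Nemirovskii [1994]):

$$\nabla^2d_j=\nabla d_j\nabla d_j^T,\qquad(x-y)^T\nabla d_j(y)=1-\frac{\ell_j(x)}{\ell_j(y)}<1.\tag{9}$$

These facts explain how a wall steers the algorithm. From a point $x$ with $m_j(x)=0$, the logarithmic branch offers a subproblem value below 4. The linear branch offers up to 6, with the best value where $m_j=6$ and $t_j=0$. We will choose $t_j$ so that this best point has $m_{j+1}=0$, and the next wall takes over.

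The following routine lemma makes the examples smooth.

**Lemma 4**

Let $f$ be defined almost everywhere on an open set $\Omega\subseteq\mathbb R^n$, with $\|f\|\le\varepsilon^{-2}$. Suppose that near each point of $\Omega$, either $f$ is the gradient of a convex function, or $f$ is continuously differentiable with $H\succeq0$ and asymmetry at most $\tau$. For $\delta,\mu>0$, there is a smooth probability density $\rho$, supported in the ball of radius $\delta$, such that

$$\tilde f(y)=\int f(y+z)\rho(z)\,dz+\mu y$$

has the following properties at all points $y$ whose closed $\delta$-ball lies in $\Omega$.

(a) It is smooth, has asymmetry at most $\tau$, and the symmetric part of its Jacobian is at least $\mu I$.

(b) $\|\nabla\tilde f\|\le\mu+O(n^{3/2}\varepsilon^{-2}/\delta)$.

(c) The value $\tilde g_x(y)=(x-y)^T\tilde f(y)$ is within $\delta\varepsilon^{-2}$ of $\int g_x(y+z)\rho(z)\,dz+\mu(x-y)^Ty$.

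**Proof**

Together, $H\succeq0$ and (3) are equivalent to the inequalities

$$u^THu\ge0,\qquad2u^TKv\le\tau(u^THu+v^THv)\qquad\text{for all }u,v.$$

These are linear in $\nabla f$. They hold locally in the sense of distributions, because the distributional Hessian of a convex function is symmetric and positive semidefinite. By a partition of unity they hold on $\Omega$. Convolution and the addition of $\mu y$ preserve them, which proves (a).

Take $\rho$ to be a product of rescaled copies of a fixed bump, each supported in $[-\delta/\sqrt n,\delta/\sqrt n]$. Then $\int\|\nabla\rho\|=O(n^{3/2}/\delta)$, which proves (b). Part (c) follows from $(x-y)^Tf(y+z)=g_x(y+z)+z^Tf(y+z)$. ∎

### 5.2 Cycling in the Plane

**Theorem 3**

There is an absolute constant $c'$ with the following properties.

(a) For every sufficiently large $\kappa$, there is a smooth map on $C=\mathbb R^2$ with condition number at most $\kappa$ and asymmetry at most $c'/\ln^2\kappa$ for which the exact algorithm cycles.

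(b) For every sufficiently large $p$, there are a triangle $C$ and a polynomial map of degree at most $p$, strongly monotone on $C$ with asymmetry at most $c'/\ln^2p$, for which the exact algorithm cycles.

Here "cycles" means that $C$ contains disjoint compact sets $U_1,U_2,U_3$, with nonempty interiors, such that for every $x\in U_j$ all solutions of the subproblem lie in $U_{j+1}$ (indices modulo 3). Moreover, $G\ge4$ on these sets.

The construction resembles the endless staircase of Penrose and Penrose [1958]. Three walls stand along the sides of a triangle, and each is 6 units lower than the one before it. The resulting mismatch of 18 must be absorbed by curl inside the triangle. In the logarithmic coordinates $d_j$, the interior has area of order $\Lambda^2$, so curl of density $O(\Lambda^{-2})$ is enough.

**Proof**

*Coordinates.* Let $w_1,w_2,w_3$ be the barycentric coordinates of $w\in\mathbb R^2$ with respect to an equilateral triangle of height one centered at the origin. Subscripts are read modulo 3. Let $t_j=w_{j+1}/2$, and define the walls on the slightly larger triangle

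$$\Delta=\{w:m_j\ge-6\text{ for all }j\}.$$

On $\Delta$ we have $d_j\ge-\Lambda-1$, and $d_j\le-\Lambda+2$ whenever $w_j\ge1/4$. Thus the smallest of the three values satisfies $d_{\min}=-\Lambda+O(1)$.

Let $\bar d$ be the mean of the $d_j$. Introduce polar coordinates $r\ge0$ and $\theta$ (defined modulo 3 when $r>0$) by

$$d_j=\bar d+r\cos\frac{2\pi(\theta-j)}3.\tag{10}$$

Then $d_{\max}-d_{\min}\le2r$, and $d_j=d_{\max}$ whenever $|\theta-j|\le1/2$.

*The map in the center.* Fix a smooth function $\omega$ that equals 0 on $[0,1/40]$ and 1 on $[1/20,\infty)$. On $\Delta$, let

$$f_0=\nabla(d_1+d_2+d_3)-6\,\omega(r/\Lambda)\nabla\theta.$$

As a function of $d=(d_1,d_2,d_3)$, the angle $\theta$ has first derivatives $O(1/r)$ and second derivatives $O(1/r^2)$. Hence

$$f_0=\sum_ja_j(d)\nabla d_j,\qquad a_j=1+O(\Lambda^{-1}),\qquad\frac{\partial a_j}{\partial d_i}=O(\Lambda^{-2}).$$

Write $\hat u_j=u^T\nabla d_j$. By (9),

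$$u^T(\nabla f_0)v=\sum_ja_j\hat u_j\hat v_j+\sum_{i,j}\frac{\partial a_j}{\partial d_i}\hat u_j\hat v_i.$$

Thus $u^THu\ge\frac12\|\hat u\|^2$ and $|u^TKv|\le O(\Lambda^{-2})\|\hat u\|\|\hat v\|$. The asymmetry of $f_0$ is therefore $O(\Lambda^{-2})$. Set $f=f_0$ on the part of $\Delta$ where $r<\Lambda/10$.

*The map in the rest of the triangle.* Where $r>\Lambda/20$, choose a local real branch of $\theta$ and define

$$F=\max\Big\{d_1+d_2+d_3-6\theta,\ \ \max_{j\in\mathbb Z,\ |j-\theta|<3/2}(W_j-6j)\Big\}.\tag{11}$$

Changing the branch changes $F$ by a constant, so $f=\nabla F$ is well defined almost everywhere. We need three facts about $F$.

First, $F$ is locally convex. The first term of (11) is locally convex because its gradient is $f_0$. If $1\le|j-\theta|\le2$, then $d_j\le d_{\max}-r$ by (10). By (7), the term with index $j$ is then strictly smaller than the term whose index is nearest to $\theta$. Indices that enter or leave the range in (11) therefore have no effect, and $F$ is locally the maximum of a fixed finite family of convex functions.

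Second, the two definitions of $f$ agree where $\Lambda/20<r<\Lambda/10$. There, any wall term minus the first term is at most

$$4d_{\max}+22-(d_{\max}+2d_{\min})\le6r+d_{\min}+22\le-0.4\Lambda+O(1)<0.$$

Third, suppose that $w_{j-1}\ge1/4$ and $\min\{m_j,m_{j+1}\}\le8$. Then $d_{\max}\ge-1$ and $d_{j-1}=-\Lambda+O(1)$. Hence $r>\Lambda/20$, and $\theta$ has a branch in $(j-\frac12,j+\frac32)$. The indices in (11) are $j$, $j+1$, and possibly one index congruent to $j-1$. The term for this last index and the first term are both at most $-6j-\Lambda+O(1)$. Therefore

$$F=\max\{W_j,\ W_{j+1}-6\}-6j.\tag{12}$$

*The map outside the triangle.* Outside $\Delta$, set $f=-\nabla m_j$ on

$$V_j=\{w:m_j<m_{j+1}+6,\ \ m_j<m_{j-1}-6\}.$$

These three sets are disjoint. Take a point that is not in the interior of $\Delta$, and let $w_{j-1}$ be its largest coordinate. Near this point, $\min\{m_j,m_{j+1}\}\le-5$ and $m_{j-1}\ge\varepsilon^{-2}/4$. So $V_j$ and $V_{j+1}$ are locally the two sides of the line $m_j=m_{j+1}+6$, and our rule gives the gradient of

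$$\max\{6-m_j,\ -m_{j+1}\}.\tag{13}$$

At a boundary point of $\Delta$, the value of (13) is at least 6, while the logarithmic branches are below 5. By (12), $F+6j$ equals (13) at nearby points of $\Delta$. Hence $f$ satisfies the hypotheses of Lemma 4 on all of $\mathbb R^2$, with $\tau=O(\Lambda^{-2})$.

*The subproblem.* At almost every $y$, the vector $f(y)$ is $f_0(y)$, the gradient $4\nabla d_i(y)$ of an active logarithmic branch, or the gradient $-\nabla m_i$ of an active linear branch. The first two cases occur only in $\Delta$. In the third case we claim that

$$m_i(y)\le6-\min\{1,|y_{i+1}|\}.\tag{14}$$

If $y\notin\Delta$, then $y\in V_i$, which forces $m_i(y)<0$. If $y\in\Delta$ and $y_{i+1}\ge0$, the claim follows from (8). If $y\in\Delta$ and $y_{i+1}<0$, then $m_i(y)\le7$ by (8), so (12) applies with $j=i$. It gives $6-m_i\ge-m_{i+1}$, which proves (14).

Define

$$U_j=\{x:|m_{j-1}(x)-6|\le1,\ |m_j(x)|\le1\}\subset\Delta.$$

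These three parallelograms lie near different vertices. Define $U_j'$ in the same way, with $1/2$ in place of 1. Fix $x\in U_j$, and let $g^*=6-m_j(x)\ge5$.

In the first two cases, (9) gives $g_x(y)\le4$. In the third case, $g_x(y)=m_i(y)-m_i(x)$. If $i\ne j$, this is at most 1, because $m_i(x)\ge5$. If $i=j$, it equals $g^*-(6-m_j(y))$. By (14),

$$g_x(y)\le g^*-\varepsilon^2/2\quad\text{for almost every }y\notin U'_{j+1}.\tag{15}$$

Now let $y^0\in U_{j+1}$ be the point with $m_j=6-\varepsilon^3$ and $m_{j+1}=0$. At this point,

$$6-m_j=\varepsilon^3,\qquad4d_j\le5\varepsilon^4,\qquad W_{j+1}-6=0.$$

By (12), $f=-\nabla m_j$ throughout the ball of radius $\varepsilon^6$ about $y^0$. Also $g_x(y^0)=g^*-\varepsilon^3$.

*Proof of (a).* Apply Lemma 4 with $\delta=\varepsilon^6$ and $\mu=\varepsilon^4$. If $y\notin U_{j+1}$, the $\delta$-ball about $y$ misses $U'_{j+1}$. Also $(x-y)^Ty\le\|x\|^2/4$ for every $y$. Thus (15) and the choice of $y^0$ give

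$$\tilde g_x(y)\le g^*-\frac{\varepsilon^2}2+O(\varepsilon^4)\ \ \text{for }y\notin U_{j+1},\qquad\tilde g_x(y^0)\ge g^*-\varepsilon^3-O(\varepsilon^4).\tag{16}$$

Every maximizer therefore lies in $U_{j+1}$, and the maximum is at least 4. The map $\tilde f$ has asymmetry $O(\Lambda^{-2})$ and condition number $O(\varepsilon^{-12})\le e^{13\Lambda}$. Take $\Lambda=(\ln\kappa)/13$.

*Proof of (b).* We use the simultaneous form of Jackson's theorem (Bagby, Bos and Levenberg [2002]). If $u$ is a $C^2$ function supported in a fixed disk, then some polynomial of degree at most $p$ approximates $u$ and its first derivatives on that disk with error $O(\|u\|_{C^2}/p)$.

Take $\Lambda=(\ln p)/20$ and $C=\Delta$. Multiply $\tilde f$ by a fixed smooth cutoff that equals one near $\Delta$. The product has $C^2$ norm $O(\varepsilon^{-2}\delta^{-2})=O(\varepsilon^{-14})$. Hence some polynomial map of degree at most $p$ is within $O(\varepsilon^6)$ of $\tilde f$ in $C^1(\Delta)$.

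The symmetric part of $\nabla\tilde f$ is at least $\varepsilon^4I$. The polynomial map is therefore strongly monotone on $\Delta$, with asymmetry $O(\Lambda^{-2})+O(\varepsilon^2)=O(\Lambda^{-2})$. Its subproblem values on $\Delta$ differ from $\tilde g_x$ by $O(\varepsilon^6)$, so (16) still holds there. ∎

### 5.3 Slow Convergence with Symmetric Maps

If every step uses a new coordinate, the staircase need not close up, and no asymmetry is required.

**Theorem 4**

For every sufficiently large integer $N$, there are a cube $C\subset\mathbb R^{N+2}$, a point $x^0\in C$, and a smooth convex function $\tilde F$ whose gradient has condition number at most $\kappa=e^{23\sqrt N}$, such that every run of the exact algorithm from $x^0$ satisfies

$$\Phi(x^k)\ge\frac12\Big(1-\frac{46}{\ln\kappa}\Big)^k\Phi(x^0)\quad\text{for }0\le k\le N,$$

and

$$\Phi(x^N)\ge B\,e^{-6\sqrt N},\qquad\text{where }B=\operatorname{diam}(C)\max_C\|\nabla\tilde F\|.$$

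**Proof**

Let $\Lambda=\sqrt N$ and $q=1-2/\Lambda=1-46/\ln\kappa$. Then $q^N\ge\varepsilon^3$. On $Q=[0,1]^{N+2}$, with coordinates $w_0,\dots,w_{N+1}$, define walls $W_0,\dots,W_N$ using

$$t_j=\frac1{2(N+1)}\Big(w_{j+1}+\sum_{i\ne j,j+1}(1-w_i)\Big)\in[0,\tfrac12].$$

Let

$$F_j=q^j(3\Lambda-6+W_j),\qquad F=\max\{0,F_0,\dots,F_N\}.$$

Since $W_j\le6$ on $Q$, we have $F_j\le3\Lambda q^j$. If $w_j\ge1/2$, then $W_j\le-4\Lambda+3$, so $F_j<0$.

Apply Lemma 4 to $f=\nabla F$ on the interior of $Q$, with $\delta=\varepsilon^{11}$ and $\mu=\varepsilon^9$. Let $C=[2\delta,1-2\delta]^{N+2}$. Then $\tilde f$ is the gradient of

$$\tilde F(y)=\int F(y+z)\rho(z)\,dz+\frac\mu2\|y\|^2.$$

Any fixed power of $N$ is $o(1/\varepsilon)$. It follows that the condition number is at most $\varepsilon^{-23}=\kappa$, that $B\le\varepsilon^{-3}$, and that $|\tilde F-F|\le\varepsilon^8$ on $C$. Also, every point of $Q$ is within $\varepsilon^{10}$ of $C$.

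For $0\le k\le N$, let

$$U_k=\{x\in C:m_k(x)\le1,\ \ m_{k-1}(x)\ge5,\ \ x_i\ge\tfrac12\text{ for }i\ne k-1,k\},$$

omitting the condition on $m_{-1}$. We show that the algorithm maps $U_k$ into $U_{k+1}$ for $k<N$. Fix $x\in U_k$, and let $g^*=q^k(6-m_k(x))\ge5q^k$. At almost every $y\in Q$, $f(y)$ is the gradient of an active branch, and there are four cases.

1. If the branch is the constant 0, then $g_x(y)=0$.
2. If it belongs to $F_j$ with $j\ne k-1,k$, then convexity gives $g_x(y)\le F_j(x)-F_j(y)<0$.
3. If it is either branch of $F_{k-1}$, or the logarithmic branch of $F_k$, then (8) and (9) give $g_x(y)\le4q^{k-1}\le4.5q^k$.
4. If it is the linear branch of $F_k$, then $g_x(y)=g^*-q^k(6-m_k(y))$, and $6-m_k(y)\ge4t_k(y)$ by (8).

Thus $g_x(y)\le g^*-q^k\varepsilon^3$ unless $m_k(y)\ge6-\varepsilon^3$ and $t_k(y)\le\varepsilon^3$. The last inequality forces $y_{k+1}\le\varepsilon^2/2$, and $y_i\ge3/4$ for $i\ne k,k+1$. Every point of $C$ within $\delta$ of such a $y$ lies in $U_{k+1}$. Therefore

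$$\tilde g_x(y)\le g^*-q^k\varepsilon^3+O(\varepsilon^8)\quad\text{for }y\in C\setminus U_{k+1}.\tag{17}$$

Let $y^0\in Q$ be the point with $m_k=6-\varepsilon^4$ and $t_k=0$. There the linear branch of $F_k$ equals $q^k(3\Lambda-6+\varepsilon^4)$. We also have $4d_k\le5\varepsilon^5$ and $F_{k+1}\le3\Lambda q^{k+1}=q^k(3\Lambda-6)$, and all other $F_j$ are negative. The linear branch thus exceeds every other branch by at least $\varepsilon^7/2$, so it is the only active branch within distance $2\varepsilon^{10}$ of $y^0$. At the point of $C$ nearest to $y^0$, it follows that

$$\tilde g_x\ge g^*-q^k\varepsilon^4-O(\varepsilon^8).$$

Since $q^k\ge\varepsilon^3$, this exceeds the bound (17). Every maximizer lies in $U_{k+1}$.

Choose any $x^0\in U_0$. Then $x^k\in U_k$, and hence $F(x^k)\ge q^k(3\Lambda-1)$, for all $k\le N$. Since $F$ is nonnegative and vanishes at the center of the cube, $0\le\min_C\tilde F\le\varepsilon^8$. We obtain

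$$\Phi(x^k)\ge2\Lambda q^k\qquad\text{and}\qquad\Phi(x^0)\le4\Lambda.$$

This proves the first assertion. The second follows from $\Phi(x^N)\ge\varepsilon^3\ge B\varepsilon^6$. ∎

## 6. The Relationship to Other Convergence Conditions

Table 1 compares our results for the exact algorithm with the affine case. The first row is due to Hammond and Magnanti [1987]. The failure bounds in the other rows hold for large $\kappa$ and $p$.

| Class of maps | $G(x^k)\to0$ is guaranteed if | Failure can occur with |
|---|---|---|
| Affine, strongly monotone | $\tau<\sqrt3$ | $\tau=\sqrt3$ |
| Condition number at most $\kappa$ | $\tau\le1/[10\ln^2(144\kappa)]$ | $\tau\le c'/\ln^2\kappa$ |
| Monotone polynomial, degree at most $p$ | $\tau\le1/[160\ln^2(3p+3)]$ | $\tau\le c'/\ln^2p$ |

Table 1: Asymmetry Tolerated by the Exact Algorithm

The closest earlier global result for nonlinear maps comes from the scheme of Dafermos [1983]. As Hammond and Magnanti observe, that scheme covers their linearized variant but not (2). Its norm condition also compares Jacobians at different points. For the linearized variant in one dimension, it already requires $f'(u)<2f'(v)$ for all $u,v\in C$. Corollary 1(a) allows any finite ratio at a logarithmic price, and Corollary 1(b) does not involve the ratio at all.

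The subgradient algorithm in Section 5 of Hammond and Magnanti [1987] solves the same subproblem as (2) and needs no restriction on asymmetry. It uses the maximizer $y$ only to obtain a direction $-f(y)$ and a steplength. The obstruction in Theorem 3 comes from moving to $y$ itself.

## 7. Conclusion

Near symmetry does guarantee global convergence of the contracting ellipsoid method for nonlinear monotone maps, provided that it is measured against the nonlinearity of the map. The tolerated asymmetry has order $1/\ln^2\kappa$ for maps with condition number $\kappa$. For polynomial maps of degree $p$, with convergence measured by the dual gap, it has order $1/\ln^2p$.

One logarithm arises because the dual gap can understate the potential. The other arises because circulation can accumulate over many scales. The planar example shows that both losses can occur together. In unrestricted dimension, Theorem 4 shows that the exponent $\sqrt k$ in Theorem 1 and the progress of order $1/\ln\kappa$ per iteration in Corollary 1(a) are also sharp up to constants. We have not determined the best constants.
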